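# RANDOM RATES AND POSTERIOR RISKS

Claude

*Autonomous unpublished manuscript*

A random normalizing factor is a data-dependent scale by which the loss of an estimator can be divided while the maximal risk stays bounded. We consider experiments with a compact parameter set, equivalent laws that are continuous in total variation, and a continuous, nontrivial loss with unique Bayes decisions. For a finite-sample criterion, we determine all admissible pairs of an estimator and a factor: the estimator is Bayes, and the factor is its posterior risk multiplied by a Bayes factor. We also characterize the attainable accuracies exactly. At the cost of a factor 2 in risk and in size, every valid pair is matched by an ordinary posterior at all parameter values. For credible balls with tripled radii, one prior can serve for all sample sizes if the credibility errors are summable over the radii; summability cannot be dropped in general. For a known anisotropic Sobolev ball in white noise, we give an explicit prior, free of the noise level, whose posterior standard deviation attains the optimal random rates at any fixed probability level.

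*Key words and phrases.* Random normalizing factors, complete class, credible sets, adaptive confidence sets, anisotropic regression.

## 1. Introduction

An estimate is of limited use until it comes with a statement of its precision. In a regular parametric model, the standard error and the posterior standard deviation both serve this purpose, and they agree to first order. In a nonparametric model, the precision of a good estimator depends on unknown features of the signal. How much of it can be read from the data has been worked out model by model; see Li [20], Lepski [18], Hoffmann and Lepski [14], Juditsky and Lambert-Lacroix [15], Baraud [2], Cai and Low [6], Robins and van der Vaart [23], Bull and Nickl [5] and Aronow and Lopatto [1].

Consider the example treated in [14]. A function $f$ of $d$ variables is observed in white noise of level $\varepsilon$. It lies in a Sobolev ball $\Sigma$ with smoothness $(\beta_1,\dots,\beta_d)$, and we put $1/\beta=\sum_i1/\beta_i$. A statistic $\rho$ is a *random normalizing factor* (RNF) for an estimator $\hat f$ if
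$$
\sup_{f\in\Sigma}E_f\{\rho^{-p}\|\hat f-f\|^p\}\le M. \tag{1}
$$
One would like $\rho$ to be small when $f$ is simple. Suppose that $f$ depends only on the variables in a set $I$, and let $1/\beta_I=\sum_{i\in I}1/\beta_i$. The best order that $\rho$ can have with a fixed high probability is then
$$
\max\{\varepsilon^{2\beta_I/(2\beta_I+1)},\ \varepsilon^{4\beta/(4\beta+1)}\}. \tag{2}
$$
It is reached in [14] by tests and estimators designed for this model.

In discussing that paper, Birgé [4] asked for a generic way to build optimal RNFs, and for a notion of optimality that makes sense at a given sample size. The rejoinder of [14] reports that no satisfactory criterion of this kind was known.

A posterior distribution offers a generic candidate for $\rho$, but its record is mixed. Credible balls may fail to cover (Cox [7], Freedman [10]). Hierarchical priors on the smoothness index fail even where honest adaptive confidence balls exist, and the remedy in Szabó, van der Vaart and van Zanten [28] chooses the prior from the data. Other positive results for adaptive posteriors exclude part of the parameter set [27, 3, 24].

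The purpose of this paper is to answer Birgé's two questions. The answer also shows that honesty and adaptation are never out of reach of a posterior distribution, in the class of experiments that we consider. Under the compactness, continuity and equivalence assumptions of Section 2.1 we prove the following.

1. Every pair satisfying (1) with $M=1$ is dominated, at every $f$ and with no loss in the constants, by a pair of the form
$$
\hat f=\text{Bayes estimator under }\nu,\qquad
\rho^p=(\text{posterior risk under }\nu)\times\frac{dP_\nu}{dP_\pi}, \tag{3}
$$
where $\nu$ and $\pi$ are priors. The pairs (3) that satisfy (1) with $M=1$ are exactly the admissible ones.
2. The statistic (3) determines which accuracies can be attained on any closed submodel. In particular, it gives the exact best value of the characteristic used in [14] to compare RNFs.
3. The Bayes factor in (3) can be removed at the cost of a factor 2 in the risk and a factor 2 in the size of $\rho^p$.

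Some comments on the scope of these statements are in order.

(i) Since the comparison holds at every $f$, no list of submodels is needed. The constants do not depend on the number of submodels to which the original procedure adapts.

(ii) The general priors come from a fixed point argument and are not explicit. For a given $\pi$, however, the prior $\nu$ in (3) solves a concave maximization problem.

(iii) These priors depend on the sample size. Theorem 4 gives one prior for all sample sizes, using credibility levels that tend to one as the radius shrinks. Proposition 1 shows that some such condition is necessary.

(iv) In the anisotropic model neither limitation arises. An explicit hierarchical Gaussian prior, the same for all $\varepsilon$, satisfies (1) with a constant depending on $p$ alone. It attains (2) for all $I$, and it also adapts to smoothness and radius. As in [14], the envelope $\Sigma$ must be known.

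Section 2 contains the general theory and its relation to earlier work; its proofs are in the Appendix. Section 3 treats the anisotropic white noise model, and Section 4 proves the result stated there.

## 2. Admissible random normalizing factors

### 2.1. Framework and definitions

We observe $X$ with law $P_\theta$, $\theta\in\Sigma$. A decision $a\in\mathcal D$ incurs the loss $\ell(a,\theta)\ge0$. To allow randomization, we assume that $X$ includes an independent uniform variable. We use three assumptions.

**(A1)** $\Sigma$ is a compact metric space, and $\theta\mapsto P_\theta$ is continuous in total variation.

**(A2)** The laws $P_\theta$ are mutually absolutely continuous.

**(A3)** $\mathcal D$ is a compact metric space and $\ell$ is continuous. For each probability $m$ on $\Sigma$, the function $a\mapsto\int\ell(a,\theta)\,m(d\theta)$ has a unique minimizer. No decision has zero loss at every $\theta$.

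Assumption (A3) holds for $\ell(a,\theta)=\|a-\theta\|^p$, $p>1$, when $\Sigma$ is a compact subset of a Hilbert space with at least two points. One takes for $\mathcal D$ the closed convex hull of $\Sigma$. This is no restriction, because projection onto $\mathcal D$ does not increase the loss. All three assumptions therefore hold for Sobolev balls in white noise, and in regression with uniform random design and Gaussian errors.

We measure normalizing factors on the scale of the loss, so that $s$ below stands for $M\rho^p$ in (1). Our conventions are $0/0=0$ and $\infty/\infty=1$.

**DEFINITION 1.** A pair $(\delta,s)$ of statistics, with values in $\mathcal D$ and $[0,\infty]$, is *valid* if
$$
E_\theta\{\ell(\delta,\theta)/s\}\le1\qquad\text{for all }\theta\in\Sigma .
$$

**DEFINITION 2.** A valid pair $(\delta',s')$ *dominates* a valid pair $(\delta,s)$ if
$$
E_\theta\{s'/s\}\le1\qquad\text{for all }\theta\in\Sigma . \tag{4}
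$$
A valid pair is *admissible* if every valid pair dominating it coincides with it almost surely.

**REMARK 1.** By Jensen's inequality, (4) implies $E_\theta\log(s'/s)\le0$ for all $\theta$. This weaker comparison ranks factors by their geometric means. Theorem 1 shows that both comparisons give the same admissible pairs.

### 2.2. The two-prior construction

Under (A1), the $P_\theta$ have jointly measurable densities $p_\theta$ with respect to a probability $\mu$; see Lemma 2. For a prior $\nu$, put $p_\nu=\int p_\theta\,\nu(d\theta)$. We write $P_\nu$ and $E_\nu$ for the joint law of $(\theta,X)$ and its expectation, and $\Pi_\nu$ for the posterior. Let $\delta_\nu$ be the Bayes decision, and let
$$
V_\nu=\int\ell(\delta_\nu,\theta)\,\Pi_\nu(d\theta)
$$
be the posterior risk. For a second prior $\pi$, define
$$
T_{\nu,\pi}=V_\nu\,p_\nu/p_\pi .
$$
We call $(\delta_\nu,T_{\nu,\pi})$ a *two-prior pair*. The prior $\pi$ describes where a small factor is wanted. The prior $\nu$ weights the parameters against which one must be protected.

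**THEOREM 1.** *Assume* (A1)–(A3).

(i) *Every valid pair is dominated by a valid two-prior pair.*

(ii) *Let $(\delta_\nu,T_{\nu,\pi})$ and $(\delta,s)$ be valid. If $E_\theta\log(s/T_{\nu,\pi})\le0$ for $\pi$-almost every $\theta$, the two pairs coincide almost surely. Consequently, the admissible pairs are exactly the valid two-prior pairs.*

(iii) *For every $\pi$ there is a $\nu$ such that $(\delta_\nu,T_{\nu,\pi})$ is valid. This pair is almost surely unique, and*
$$
E_\pi\{T_{\nu,\pi}/s\}\le1\qquad\text{for every valid }(\delta,s).
$$
*The prior $\nu$ maximizes the concave functional $J(\nu')=E_\pi\log T_{\nu',\pi}$. If $J\not\equiv-\infty$, every maximizer gives this same pair.*

Parts (i) and (ii) form a minimal complete class theorem in the sense of Wald [30]. No limits of procedures have to be added to the class.

**REMARK 2.** In a finite-dimensional Gaussian shift model with compact $\Sigma$ and squared loss, $T_{\nu,\pi}$ is continuous in the observation. A nonconstant factor with finitely many values, such as one produced by pretesting, is therefore inadmissible there.

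### 2.3. Attainable accuracies

Let $\Sigma_0\subseteq\Sigma$ be closed and nonempty. It may be a single point or all of $\Sigma$. In this subsection $\nu$ is a prior on $\Sigma$ and $\pi$ is a prior on $\Sigma_0$.

**THEOREM 2.** *Assume* (A1)–(A3).

(i) *Let $r:\Sigma_0\to[0,\infty)$ be any function. There is a valid pair with $E_\theta s\le r(\theta)$ for all $\theta\in\Sigma_0$ if and only if*
$$
\big(E_\pi T_{\nu,\pi}^{1/2}\big)^2\le\int r\,d\pi \tag{5}
$$
*for all finitely supported $\nu$ and $\pi$.*

(ii) *Let $0<\alpha<1$. The infimum of those $x$ for which some valid pair has $\inf_{\theta\in\Sigma_0}P_\theta\{s\le x\}\ge1-\alpha$ equals*
$$
x^*=\sup_{\nu,\pi}\ \sup_{t\ge0}\ \big\{E_\pi\min(T_{\nu,\pi},t)-\alpha t\big\}. \tag{6}
$$
*Every $x>x^*$ is attained by a Bayes estimator $\delta_\nu$ and a factor that equals $x$ on the acceptance region of a randomized test based on $T_{\nu,\pi}$, and $\infty$ elsewhere.*

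**REMARK 3.** For $\ell=\|\cdot\|^p$, the number $(x^*)^{1/p}$ is the best *characteristic*, in the terminology of [14], when $M=1$. When the test rejects, one may use any estimator of maximal risk $R$ and set $s=R$. The normalized risk is then at most 2. This produces the two-valued factors from which the canonical construction of [14] starts, and so gives the generic method requested in [4].

### 2.4. Links to credible sets

We now show that the posterior risk alone is enough, up to constants. For $0<\gamma<1$, let
$$
q_\nu=\sup\{u:\Pi_\nu(\ell(\delta_\nu,\cdot)<u)\le1-\gamma\},\qquad
C_\nu=\{\theta:\ell(\delta_\nu,\theta)\le q_\nu\}.
$$
Thus $C_\nu$ is the credible ball of level $1-\gamma$ around the Bayes estimator, with no inflation of the radius.

**THEOREM 3.** *Assume* (A1)–(A3). *Let $(\delta,s)$ be valid and let $M>1$.*

(i) *There is a prior $\nu$ such that, for all $\theta\in\Sigma$,*
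$$
E_\theta\frac{\ell(\delta_\nu,\theta)}{V_\nu}\le M,\qquad
E_\theta\frac{V_\nu}{s}\le\frac M{M-1}.
$$

(ii) *There is a prior $\nu$ such that, for all $\theta\in\Sigma$,*
$$
P_\theta\{\theta\notin C_\nu\}\le M\gamma,\qquad
E_\theta\frac{q_\nu}{s/\gamma}\le\frac M{M-1}.
$$

(iii) *In* (i), *the constant $M/(M-1)$ cannot in general be replaced by a number smaller than $1/(M-1)$.*

**REMARK 4.** In (ii), $s/\gamma$ is the threshold of the confidence set that Markov's inequality attaches to $(\delta,s)$. To read (i) as a statement about adaptation, take $M=2$. Suppose that $P_\theta\{s\le x(\theta)\}\ge1-\alpha$ for some function $x$. Then $P_\theta\{V_\nu\le2x(\theta)/\alpha\}\ge1-2\alpha$. The posterior thus inherits all the rates of the original factor at once.

We next look for a prior that does not depend on the sample size. Let $(\mathcal F_n)_{n\ge1}$ be a filtration, and let $\Pi_n$ be the posterior given $\mathcal F_n$. Let $\mathsf d$ be a continuous pseudometric on $\Sigma$, with open balls $B(c,r)$. Fix radii $r_j>0$ and numbers $\gamma_j\in(0,1/2]$, $j\ge1$.

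As competitors, take any sequence of random closed sets $C_k\subseteq\Sigma$. The event $\{\theta\in C_k\}$ must be jointly measurable in $\theta$ and the data up to a time $n_k$. We suppose that $P_\theta\{\theta\notin C_k\}\le e_k$ for all $\theta$. Fix $\eta_k\in(0,1)$ and put
$$
\Delta=3\sum_j\gamma_j+\sum_ke_k/\eta_k .
$$

**THEOREM 4.** *Assume only that* (A1) *holds on each $\mathcal F_n$. Let $\pi$ be any prior of full support and let $0<t<1$. There is a prior $\nu\ge(1-t)\pi$ such that, for every $\theta\in\Sigma$, the following statements hold together with $P_\theta$-probability at least $1-\Delta/t$.*

(a) *For all $n$, $j$ and $c\in\Sigma$: if $\Pi_n(B(c,r_j))>1-\gamma_j$, then $\mathsf d(c,\theta)\le3r_j$.*

(b) *For all $k$ and all $n\ge n_k$: $\Pi_n(C_k)\ge1-\eta_k$.*

In words, every credible ball covers the truth once its radius is tripled, and the given confidence sets are all credible.

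**REMARK 5.** Take $r_j=2^{-j}$, $\gamma_j=\gamma j^{-2}$, $n_k=2^k$, $\eta_k=\gamma_k/2$ and $e_k=\gamma^2k^{-4}$, with $\gamma\le1/2$. Then $\Delta<9\gamma$. Suppose that (a) and (b) hold and that $C_k$ has diameter less than $2^{-j}$ for some $j\le k$. From time $2^k$ on, the posterior then locates $\theta$ to within $3\cdot2^{-j}$. The competitor is needed only at an error probability of order $(\log n)^{-4}$.

Summability of the $\gamma_j$ cannot be dropped, even if coverage is required only at one time and any fixed inflation is allowed.

**PROPOSITION 1.** *Let $r_j=2^{-j}$, $\sum_j\gamma_j=\infty$ and $K\ge1$. There are an experiment satisfying* (A1) *on each $\mathcal F_n$ and a continuous pseudometric with the following property. For every prior there are $\theta$, $n$, $j$ and $c$ such that*
$$
\mathsf d(c,\theta)>Kr_j\qquad\text{and}\qquad
P_\theta\{\Pi_n(B(c,r_j))>1-\gamma_j\}\ge1/2 .
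$$

### 2.5. Links to matching priors and e-variables

Müller and Norets [21] used a fixed point argument to find priors whose credible sets have the nominal coverage. Duanmu, Roy and Smith [8] studied this question on compact parameter sets. These are the closest precedents for the coverage part of Theorem 3. The additions here are the size comparison with an arbitrary competitor at every parameter value, and the treatment of all sample sizes by one prior.

The underlying principle is that a property which holds on average under every prior holds everywhere under some prior. It also appears in Levin's neutral measures [19] and in Sandroni's theorem on forecast testing [25]. Our Lemma 3 is a form of the equilibrium arguments of Nash [22] and Fan [9], and we claim no novelty for it.

The inequality in Definition 1 is also satisfied by the loss bounds that Grünwald [12] derives from e-variables; see also Koning [16]. For a fixed estimator, Theorem 1(iii) is an analogue of the log-optimal e-variable of Grünwald, de Heide and Koolen [13] and of Larsson, Ramdas and Ruf [17]. Here the estimator is optimized together with the factor, and Theorem 1(i) gives domination at every $\theta$. Theorem 2(ii) is a duality of Neyman–Pearson type.

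## 3. The anisotropic white noise model

We use the sequence form of the model in [14]:
$$
Y_{\mathbf k}=\theta_{\mathbf k}+\varepsilon\xi_{\mathbf k},\qquad\mathbf k\in\mathbb N^d,
$$
where $\mathbb N=\{0,1,\dots\}$ and the $\xi_{\mathbf k}$ are independent standard Gaussian variables. For $\beta_1,\dots,\beta_d,L>0$, the envelope is
$$
\Sigma=\Sigma(\boldsymbol\beta,L)=\Big\{\theta:\sum_{\mathbf k}\theta_{\mathbf k}^2\Big(1+\sum_{i=1}^dk_i^{2\beta_i}\Big)\le L^2\Big\}.
$$
In a submodel $\Sigma(\boldsymbol\lambda,L')$ we allow some, but not all, of the $\lambda_i$ to be infinite. The value $\lambda_i=\infty$ means that $\theta_{\mathbf k}=0$ unless $k_i=0$, so that the $i$th variable is not significant. Put $1/\lambda=\sum_i1/\lambda_i$.

### 3.1. Construction of the prior

Let $I_0=\{0\}$ and $I_j=\{2^{j-1},\dots,2^j-1\}$ for $j\ge1$. Partition $\mathbb N^d$ into the rectangles $I_{j_1}\times\dots\times I_{j_d}$. Merge all rectangles with fewer than 8 elements into one block, and keep the others as separate blocks. Every block $b$ then has size $N_b\ge8$, and the merged block has size at most $8^d$. Put
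$$
A_b=L^2\Big/\min_{\mathbf k\in b}\Big(1+\sum_ik_i^{2\beta_i}\Big).
$$
Then $\sum_bA_b<\infty$, and the restriction $\theta_b$ of any $\theta\in\Sigma$ to $b$ satisfies $\|\theta_b\|^2\le A_b$.

Under the prior the blocks are independent, with
$$
\tau_b\sim\mathrm{Uniform}[0,A_b/N_b],\qquad
\theta_b\mid\tau_b\sim\mathcal N(0,\tau_b\,\mathrm{Id}). \tag{7}
$$
This is a prior on $\ell_2$, not confined to $\Sigma$. It involves neither $\varepsilon$ nor any submodel. Let $\hat\theta$ be the posterior mean, and let
$$
\rho^2=\int\|\theta'-\hat\theta\|^2\,\Pi(d\theta'\mid Y).
$$

On each block, (7) is a truncated form of Stein's harmonic prior [26]. Blockwise shrinkage was proposed for estimation in this model by Tsybakov [29]. Block priors with exact adaptive contraction rates were constructed by Gao and Zhou [11].

### 3.2. Main result

Define
$$
K(\theta)=\sum_b\min\big\{A_b,\ \varepsilon^2N_b,\ \|\theta_b\|^2+\varepsilon^2\sqrt{N_b}\big\}.
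$$

**THEOREM 5.** *For each $p\ge2$ there is a constant $M_p$, depending only on $p$, such that for all $d$, $\boldsymbol\beta$, $L$, $\varepsilon>0$ and $\theta\in\Sigma$,*
$$
E_\theta\{\rho^{-p}\|\hat\theta-\theta\|^p\}\le M_p,\qquad
E_\theta\rho^p+E_\theta\|\hat\theta-\theta\|^p\le M_pK(\theta)^{p/2}. \tag{8}
$$
*If in addition $\theta\in\Sigma(\boldsymbol\lambda,L')$, then*
$$
K(\theta)^{1/2}\le C\Big\{\varepsilon+(L')^{\frac1{2\lambda+1}}\varepsilon^{\frac{2\lambda}{2\lambda+1}}+L^{\frac1{4\beta+1}}\varepsilon^{\frac{4\beta}{4\beta+1}}\Big\}, \tag{9}
$$
*where $C$ depends only on $d$ and $\boldsymbol\beta$.*

**REMARK 6.** Take $\lambda_i=\beta_i$ for $i\in I$ and $\lambda_i=\infty$ otherwise. By Markov's inequality, $\rho$ is at most of the order (2) with probability $1-\alpha$, for any fixed $\alpha$. For fixed $\alpha\le1/20$, Theorem 1 of [14] shows that no RNF with bounded risk has a characteristic of smaller order. We do not claim the optimal dependence on $\alpha$ as $\alpha\to0$.

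**REMARK 7.** The ball with center $\hat\theta$ and radius $(M_p/\gamma)^{1/p}\rho$ has coverage at least $1-\gamma$ on all of $\Sigma$, at every noise level. No self-similarity or polished tail condition is used. The multiplier does not depend on $d$ or on the number of submodels, although the constant in (9) depends on $d$. The explicit dependence of (9) on $L'$ addresses another concern of [4], namely submodels that differ only in radius.

## 4. Proofs

### 4.1. A single block

We first take $\varepsilon=1$. Let $Y=\theta+\xi\in\mathbb R^N$, where $N\ge8$ and $a:=\|\theta\|^2\le A$. Let $\hat\theta$ and $V$ be the posterior mean and the posterior risk for squared loss under (7). Put
$$
\kappa=\min\{A,N,a+\sqrt N\},\qquad
\zeta=1+\frac{|\|\xi\|^2-N|}{\sqrt N}+\frac{|\langle\xi,\theta\rangle|}{\|\theta\|}.
$$
Each moment of $\zeta$ is bounded by a constant that depends only on its order.

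**LEMMA 1.** *Almost surely,*
$$
\|\hat\theta-\theta\|^2\le30\zeta^3\kappa,\qquad
\frac{\kappa}{600\zeta^4}\le V\le30\zeta^2\kappa .
$$

**PROOF.** Put $S=\|Y\|^2$, $m=N/2-2\ge N/4$ and $D=S-2m$. Let $B=\tau/(1+\tau)$ and $B_0=A/(N+A)$. Given $\tau$ and $Y$, the parameter has law $\mathcal N(BY,B\,\mathrm{Id})$. The posterior density $f$ of $B$ is proportional to $e^g$ on $[0,B_0]$, where
$$
g(B)=m\log(1-B)+SB/2,\qquad g'(B)=\frac D2-\frac{mB}{1-B},\qquad g''\le-m .
$$
Its mode is $B_*=\min(B_0,D_+/S)$. In this proof $\mathbb E$ denotes posterior expectation, and $\bar B=\mathbb EB$. We have
$$
\hat\theta=\bar BY,\qquad V=N\bar B+S\operatorname{Var}(B).
$$
Integration by parts gives $\mathbb E\{(x-B)g'(B)\}\le1$ for every $x\in[0,B_0]$. We use this twice. For $x=B_*$, concavity gives $(B_*-B)g'(B)\ge m(B-B_*)^2$. For $x=B_0$, we write $g'=S/2-m/(1-B)$ and use $B_0-B\le1-B$. The results are
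$$
\mathbb E(B-B_*)^2\le4/N,\qquad S\,\mathbb E(B_0-B)\le N. \tag{10}
$$
Also $\|\xi\|^2\le\zeta N$, and
$$
|D-a|\le\zeta\sqrt N+2\zeta\sqrt a+4\le a/2+5\zeta^2\sqrt N. \tag{11}
$$

*Upper bounds.* If $D>0$, then $S\ge N/2$. Hence (10) and (11) give
$$
N\bar B\le2D_++2\sqrt N\le12\zeta^2(a+\sqrt N).
$$
Since also $N\bar B\le NB_0\le\min(A,N)$, we obtain $N\bar B\le12\zeta^2\kappa$.

Suppose that $a\le N$. Then $a\le\kappa$ and $S\le4\zeta N$. As $\operatorname{Var}(B)\le\min(4/N,A^2/N^2)$,
$$
S\operatorname{Var}(B)\le16\zeta\min(1,A)\le16\zeta\kappa .
$$
Moreover, $\|\hat\theta-\theta\|^2\le2\bar B^2\|\xi\|^2+2a\le26\zeta^3\kappa$.

Suppose that $a>N$. Then $\kappa=N$ and $S\le4\zeta A$. We have $(1-B)^2\le2(1-B_0)+2(B_0-B)$ and $1-B_0\le N/A$. So (10) gives $S\,\mathbb E(1-B)^2\le10\zeta N$, which bounds $S\operatorname{Var}(B)$. Since $\hat\theta-\theta=\xi-(1-\bar B)Y$, it also gives $\|\hat\theta-\theta\|^2\le22\zeta N$. Both upper bounds follow.

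*Lower bound.* We use $V\ge N\bar B$ and $NB_0\ge\min(A,N)/2$.

Suppose that $a\le20\zeta^2\sqrt N$. Let $h=\min\{B_0,(\zeta^2\sqrt N)^{-1}\}\le1/2$. By (11), $g'\ge-\frac72\zeta^2\sqrt N$ on $[0,h]$. Therefore
$$
f(x+h/2)\ge e^{-7/4}f(x)\ge f(x)/6,\qquad0\le x\le h/2 .
$$
The event $\{B\ge h/2\}$ thus has posterior probability at least $1/7$, and $\bar B\ge h/14$. Since $\kappa\le21\zeta^2\min(A,\sqrt N)$,
$$
V\ge\frac{\min(A,\sqrt N)}{28\zeta^2}\ge\frac\kappa{588\zeta^4}.
$$

Suppose that $a>20\zeta^2\sqrt N$. By (11), $D\ge a/4$, so that $D/S\ge a/(a+4N)$. As $A\ge a$, it follows that $NB_*\ge\min(a,N)/5\ge\kappa/10$. The density $f$ is nondecreasing on $[0,B_*]$, whence $\bar B\ge B_*/2$. Thus $V\ge\kappa/20$. $\square$

### 4.2. Proof of Theorem 5

#### 4.2.1. The risk bounds

The posterior is the product of the block posteriors. Apply Lemma 1 to each $Y_b/\varepsilon$, with $A=A_b/\varepsilon^2$. Let $w_b$ be the $b$th term of $K=K(\theta)$ divided by $K$, so that $\sum_bw_b=1$. We obtain
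$$
\frac{\|\hat\theta-\theta\|^2}K\le30\sum_bw_b\zeta_b^3,\qquad
\frac{\rho^2}K\le30\sum_bw_b\zeta_b^2,\qquad
\frac K{\rho^2}\le600\sum_bw_b\zeta_b^4 .
$$
The last bound uses the convexity of $x\mapsto1/x$. By Minkowski's inequality, each moment of the right-hand sides is bounded in terms of its order alone. The Cauchy–Schwarz inequality now gives (8).

#### 4.2.2. The bound on $K(\theta)$

We have $K\le K_1+K_2$, where
$$
K_1=\sum_b\min(\|\theta_b\|^2,\varepsilon^2N_b),\qquad
K_2=\sum_b\min(A_b,\varepsilon^2\sqrt{N_b}).
$$
The merged block contributes at most $8^d\varepsilon^2$ to each sum.

For $K_1$, let $u\ge1$ and let $2^{J_i}$ be the smallest power of two that is at least $u^{\lambda/\lambda_i}$. The box $\{\mathbf k:k_i<2^{J_i}\text{ for all }i\}$ is a union of rectangles and has at most $2^du$ elements. The squared norm of $\theta$ outside it is at most $(L')^2u^{-2\lambda}$. Therefore
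$$
K_1\le(8^d+2^du)\varepsilon^2+(L')^2u^{-2\lambda}.
$$
The choice $u=\max\{1,(L'/\varepsilon)^{2/(2\lambda+1)}\}$ gives the first two terms of (9).

For $K_2$, group the rectangles by the integer $l\ge0$ such that $l\le\max_i2\beta_ij_i<l+1$. In group $l$ we have $A_b\le CL^22^{-l}$. Since $N_b\le2^{j_1+\dots+j_d}$, summing $d$ geometric series gives
$$
\sum_{b\text{ in group }l}N_b^{v/2}\le C_v2^{vl/(4\beta)},\qquad0<v\le1 .
$$
By the inequality $\min(x,y)\le x^{1-v}y^v$, group $l$ contributes at most
$$
C_v(L^22^{-l})^{1-v}\big(\varepsilon^22^{l/(4\beta)}\big)^v .
$$
Let the real number $l_0$ solve $L^22^{-l_0}=\varepsilon^22^{l_0/(4\beta)}$. Take $v=1$ for $l\le l_0$, and $v=2\beta/(4\beta+1)$ for $l>l_0$. In both ranges the bounds decrease geometrically away from $l_0$. Their sum is at most
$$
CL^22^{-l_0}=CL^{2/(4\beta+1)}\varepsilon^{8\beta/(4\beta+1)} .
$$
This proves (9). $\square$

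## APPENDIX

### A.1. Three lemmas

The set of priors on a compact metric space carries the weak topology, in which it is compact and metrizable.

**LEMMA 2.** *Assume* (A1), *and let $\mu$ be the law of $X$ under a prior of full support. The $P_\theta$ have jointly measurable densities with respect to $\mu$. If $\nu_m\to\nu$, then $p_{\nu_m}\to p_\nu$ in $L_1(\mu)$. Along a subsequence, almost everywhere on $\{p_\nu>0\}$, we have $p_{\nu_m}\to p_\nu$ and $\Pi_{\nu_m}\to\Pi_\nu$ weakly. Under* (A3), *also $\delta_{\nu_m}\to\delta_\nu$ and $V_{\nu_m}\to V_\nu$ there.*

**PROOF.** If $\mu(E)=0$, the continuous function $\theta\mapsto P_\theta(E)$ vanishes on a dense set, hence everywhere. So $\theta\mapsto p_\theta$ is a continuous map into $L_1(\mu)$. Approximate it uniformly, within $2^{-k}$, by maps that are constant on the cells of a finite Borel partition. Their pointwise upper limit is a jointly measurable version.

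For $g\in C(\Sigma)$, a partition of unity approximates $\theta\mapsto g(\theta)p_\theta$ uniformly by finite sums $\sum_ih_i(\theta)u_i$, with $h_i\in C(\Sigma)$ and $u_i\in L_1(\mu)$. Hence $\int gp_\theta\,d\nu_m\to\int gp_\theta\,d\nu$ in $L_1(\mu)$. A diagonal subsequence converges almost everywhere for all $g$ in a countable dense set containing the constant 1. This gives the convergence of the posteriors.

Finally, weak convergence of the posteriors makes the posterior expected losses converge uniformly on $\mathcal D$. The minima then converge, and so do the unique minimizers. $\square$

The ratio $x/y$ is lower semicontinuous on $[0,\infty)\times[0,\infty]$. Under (A2), every $p_\nu$ is positive almost everywhere. Lemma 2 and Fatou's lemma therefore show that the expected ratios used below are lower semicontinuous in the priors.

**LEMMA 3.** *Let $\Sigma_1,\dots,\Sigma_m$ be compact metric spaces, and let $\boldsymbol\nu=(\nu_1,\dots,\nu_m)$ range over priors on them. For $\theta\in\Sigma_i$, let $\phi_i(\boldsymbol\nu,\theta)\in(-\infty,\infty]$ be lower semicontinuous in $\boldsymbol\nu$. Suppose that*
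$$
\int\phi_i(\boldsymbol\nu,\theta)\,\nu_i(d\theta)\le0,\qquad i=1,\dots,m,
$$
*whenever all the priors have finite support. Then some $\boldsymbol\nu$ satisfies $\phi_i(\boldsymbol\nu,\theta)\le0$ for all $i$ and all $\theta\in\Sigma_i$.*

**PROOF.** Fix nonempty finite sets $F_i\subseteq\Sigma_i$, and consider the product of the simplices of priors on them. On this product, choose continuous functions $g_{i,\theta}\ge0$ that are positive exactly on the open sets $\{\phi_i(\cdot,\theta)>0\}$. Put $G_i=\sum_{\theta\in F_i}g_{i,\theta}$. By Brouwer's theorem, the map
$$
\nu_i\{\theta\}\longmapsto\frac{\nu_i\{\theta\}+g_{i,\theta}(\boldsymbol\nu)}{1+G_i(\boldsymbol\nu)}
$$
has a fixed point. There $g_{i,\theta}=G_i\nu_i\{\theta\}$. If $G_i>0$, then $\phi_i>0$ on the whole support of $\nu_i$, contrary to the assumption. Thus $\phi_i\le0$ on $F_i$ for each $i$.

The closed sets $\{\boldsymbol\nu:\phi_i(\boldsymbol\nu,\theta)\le0\}$ therefore have the finite intersection property. By compactness they have a common point. $\square$

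**LEMMA 4.** *Assume* (A1)–(A3), *and let $(\delta,s)$ be valid. Then $s>0$ almost surely, and for all priors $\nu$ and $\pi$,*
$$
E_\pi\{T_{\nu,\pi}/s\}=E_\nu\{V_\nu/s\}\le1. \tag{12}
$$
*If equality holds and $s<\infty$ almost surely, then $\delta=\delta_\nu$ almost surely.*

**PROOF.** By validity and (A2), almost everywhere on $\{s=0\}$ the function $\ell(\delta,\cdot)$ vanishes on a countable dense set. It then vanishes identically, which (A3) excludes. Next,
$$
E_\nu\{V_\nu/s\}\le E_\nu\Big\{s^{-1}\!\int\ell(\delta,\theta')\,\Pi_\nu(d\theta')\Big\}
=\int E_\theta\{\ell(\delta,\theta)/s\}\,\nu(d\theta)\le1 .
$$
If equality holds and $s$ is finite, $\delta$ minimizes the posterior expected loss almost surely. The minimizer is unique by (A3). $\square$

### A.2. Proof of Theorem 1

(i) Let $(\delta,s)$ be valid. For priors $(\nu,\pi)$, put
$$
\phi_1=E_\theta\{\ell(\delta_\nu,\theta)/T_{\nu,\pi}\}-1,\qquad
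\phi_2=E_\theta\{T_{\nu,\pi}/s\}-1 .
$$
Both are lower semicontinuous. Conditioning on $X$ gives
$$
\int\phi_1\,d\nu=\int\frac{V_\nu p_\nu}{T_{\nu,\pi}}\,d\mu-1=P_\pi\{V_\nu>0\}-1\le0 .
$$
By (12), $\int\phi_2\,d\pi\le0$. Lemma 3 provides $(\nu,\pi)$ with $\phi_1\le0$ and $\phi_2\le0$ at every $\theta$. The first inequality is validity and the second is domination.

(ii) Put $Z=T_{\nu,\pi}/s$. By (12), $E_\pi Z\le1$, and by assumption $E_\pi\log Z\ge0$. The nonnegative variable $Z-1-\log Z$ therefore vanishes, and $s=T_{\nu,\pi}$ almost surely. Equality then holds in (12), so $\delta=\delta_\nu$.

By Remark 1, every valid two-prior pair is thus admissible. Conversely, an admissible pair coincides with the two-prior pair that dominates it by (i).

(iii) Fix $\pi$ and apply Lemma 3 to $\phi_1$ alone. This gives a valid pair $(\delta_\nu,T)$, with $T=T_{\nu,\pi}$. The stated inequality is (12).

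Let $\nu'$ be any prior, and put $Z=T_{\nu',\pi}/T$. By (12), $E_\pi Z\le1$. Since $E_\pi T_{\nu',\pi}\le\max\ell$, the value $J(\nu')$ is well defined in $[-\infty,\infty)$. The inequality $\log T_{\nu',\pi}\le\log T+Z-1$ gives $J(\nu')\le J(\nu)$. The functional $J$ is concave because $V_{\nu'}p_{\nu'}=\min_a\int\ell(a,\theta)p_\theta\,d\nu'$ is concave in $\nu'$.

If $J(\nu')=J(\nu)>-\infty$, then $E_\pi\log Z=0$, and so $Z=1$. If the pair given by $\nu'$ is valid, then also $E_\pi(1/Z)\le1$, and again $Z=1$. In both cases, the equality statement of Lemma 4 for the prior $\nu'$ gives $\delta_\nu=\delta_{\nu'}$. $\square$

### A.3. Proof of Theorem 2

Write $T=T_{\nu,\pi}$.

(i) Necessity follows from (12) and the Cauchy–Schwarz inequality, since $(E_\pi T^{1/2})^2\le E_\pi(T/s)\,E_\pi s$.

For sufficiency, let $c=E_\pi T^{1/2}=\int(V_\nu p_\nu p_\pi)^{1/2}d\mu$, and put $s=cT^{1/2}$. The integrand is at most a constant times $p_\nu+p_\pi$. So Lemma 2 and the generalized dominated convergence theorem show that $c$ is continuous in $(\nu,\pi)$. Take
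$$
\phi_1=E_\theta\{\ell(\delta_\nu,\theta)/s\}-1\quad(\theta\in\Sigma),\qquad
\phi_2=E_\theta s-r(\theta)\quad(\theta\in\Sigma_0).
$$
The expectation $E_\nu(V_\nu/s)$ equals 1 if $c>0$ and 0 if $c=0$. Thus $\int\phi_1\,d\nu\le0$. For finitely supported priors, (5) gives $\int\phi_2\,d\pi=c^2-\int r\,d\pi\le0$. Lemma 3 yields the required pair.

(ii) Let $(\delta,s)$ be valid, and suppose that $G=\{s\le x\}$ has probability at least $1-\alpha$ on $\Sigma_0$. By (12), for every $t\ge0$,
$$
x\ge E_\pi(T1_G)\ge E_\pi(T1_G+t1_{G^c})-\alpha t\ge E_\pi\min(T,t)-\alpha t .
$$
Hence $x\ge x^*$.

Conversely, fix $\eta>0$ and let $h(u)=(1+e^{-u})^{-1}$. Put $\psi=h((t-T)/\eta)$, where $t=t(\nu,\pi)$ is the unique real number with $E_\pi\psi=1-\alpha$. Along the subsequences of Lemma 2, the strictly increasing functions $t\mapsto E_\pi h((t-T)/\eta)$ converge pointwise. Their roots therefore converge, and $\psi$ converges almost everywhere. It follows that
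$$
\phi_1=E_\theta\{\ell(\delta_\nu,\theta)\psi\}-x^*-\eta\quad(\theta\in\Sigma),\qquad
\phi_2=1-\alpha-E_\theta\psi\quad(\theta\in\Sigma_0)
$$
are continuous in the priors.

Clearly $\int\phi_2\,d\pi=0$. For every real $v$ we have $vh(-v/\eta)-\min(v,0)=|v|h(-|v|/\eta)\le\eta$. Taking $v=T-t$ gives
$$
E_\nu\{\ell(\delta_\nu,\theta)\psi\}=E_\pi(T\psi)\le E_\pi\min(T,t)-\alpha t+\eta\le x^*+\eta .
$$
The last step also holds for $t<0$, because then $(1-\alpha)t<0\le x^*$. So Lemma 3 applies. For the priors it provides, take $s=x^*+\eta$ with conditional probability $\psi$, and $s=\infty$ otherwise. The pair $(\delta_\nu,s)$ has the required properties. $\square$

### A.4. Proof of Theorem 3

(i) Put
$$
\phi(\nu,\theta)=\frac1M\,E_\theta\frac{\ell(\delta_\nu,\theta)}{V_\nu}+\frac{M-1}M\,E_\theta\frac{V_\nu}s-1 .
$$
The first expectation has $\nu$-average $P_\nu\{V_\nu>0\}\le1$. The second has $\nu$-average at most 1 by (12). Lemma 3 gives a prior with $\phi\le0$ everywhere. Both expectations are nonnegative, so both bounds follow.

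(ii) Replace the first expectation by $\gamma^{-1}P_\theta\{\theta\notin C_\nu\}$. Its $\nu$-average is at most 1, because $\Pi_\nu(C_\nu)\ge1-\gamma$. We have $\theta\notin C_\nu$ if and only if
$$
\Pi_\nu\{\theta':\ell(\delta_\nu,\theta')<\ell(\delta_\nu,\theta)\}>1-\gamma .
$$
By the portmanteau theorem and the uniform continuity of $\ell$, this is an open condition on $(\Pi_\nu,\delta_\nu)$. Lemma 2 and Fatou's lemma give lower semicontinuity, and Lemma 3 applies as before. Finally, $\Pi_\nu(\ell(\delta_\nu,\cdot)\ge q_\nu)\ge\gamma$, so that $\gamma q_\nu\le V_\nu$.

(iii) Take $\Sigma=\{-1,0,1\}$, squared loss and $X\in\{0,1\}$. For $0<q<1$, let $P_0\{X=0\}=1-q$ and $P_{\pm1}\{X=0\}=q$. The pair $\delta=0$, $s(0)=q$, $s(1)=\infty$ is valid.

For any prior we have $V_\nu\le1$, and the average of $(\delta_\nu-\theta)^2$ over $\theta=\pm1$ is at least 1. The first bound in (i) thus forces $q/V_\nu(0)+1-q\le M$. Hence
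$$
E_0\{V_\nu/s\}=(1-q)V_\nu(0)/q\ge\frac{1-q}{M-1+q}.
$$
Let $q\to0$. $\square$

### A.5. Proof of Theorem 4

Let $F(\nu,\theta)$ be the event that (a) or (b) fails. We first show that, for every prior $\nu$,
$$
\int P_\theta\{F(\nu,\theta)\}\,\nu(d\theta)\le\Delta. \tag{13}
$$
The function $c\mapsto\Pi_n(B(c,r_j))$ is lower semicontinuous. So the centers may be restricted to a countable dense set, and all the events below are measurable.

Fix $j$. Let $\sigma$ be the first time at which some ball of radius $r_j$ has posterior mass above $1-\gamma_j$. Let $B_\sigma$ be the first such ball in a fixed enumeration. Then
$$
P_\nu\{\sigma<\infty,\ \theta\notin B_\sigma\}\le\gamma_j .
$$
From time $\sigma$ on, $\Pi_n(B_\sigma^c)$ is a nonnegative $P_\nu$-martingale that starts below $\gamma_j$. By Doob's inequality, it reaches $1/2$ with probability at most $2\gamma_j$.

Outside these two events, every ball $B(c,r_j)$ whose posterior mass ever exceeds $1-\gamma_j$ meets $B_\sigma$, and $B_\sigma$ contains $\theta$. Hence $\mathsf d(c,\theta)<3r_j$. So (a) fails at index $j$ with probability at most $3\gamma_j$.

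Similarly, $\Pi_n(C_k^c)$, $n\ge n_k$, is a nonnegative martingale with mean at most $e_k$. It exceeds $\eta_k$ with probability at most $e_k/\eta_k$. Summation gives (13).

Now write $\nu=(1-t)\pi+t\nu'$, and put
$$
\phi(\nu',\theta)=P_\theta\{F(\nu,\theta)\}-\Delta/t .
$$
By (13), $\int\phi\,d\nu'\le0$. On each $\mathcal F_n$, use the law of the data under $\pi$ as the dominating measure, so that $p_\nu\ge1-t$.

If $\nu'_m\to\nu'$, Lemma 2 and a diagonal argument give a subsequence along which all the $\Pi_n$ converge weakly, $P_\theta$-almost surely. The event $F$ says that one of a family of open sets, not depending on the prior, has posterior mass strictly above a threshold. If it occurs in the limit, it occurs eventually along the subsequence. By Fatou's lemma, $\phi$ is lower semicontinuous. Lemma 3 completes the proof. $\square$

### A.6. Proof of Proposition 1

Choose an integer $m$ with $2^m>K$. Some residue class $j_1<j_2<\cdots$ modulo $m+1$ has $\sum_k\gamma_{j_k}=\infty$.

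Let $\theta=(\omega,i)$ range over the compact space $\{0,1\}^{\{1,2,\dots\}}\times\{1,2,\dots,\infty\}$. Put $\mathsf d(\theta,\theta')=2^mr_{j_k}$, where $k$ is the first index with $\omega_k\ne\omega'_k$, and put $\mathsf d=0$ if $\omega=\omega'$. The ball $B(c,r_{j_k})$ consists of the parameters that share the first $k$ digits of $c$.

Let $Z_k=\omega_k$ if $k\ne i$, and let $Z_i$ be a fair coin. Let $\mathcal F_k$ be generated by $\omega_1,\dots,\omega_{k-1}$ and $Z_1,\dots,Z_k$. The law on $\mathcal F_k$ is locally constant in $\theta$, so (A1) holds.

Fix a prior $\nu$ and put $w_k=\nu\{i=k\}$. Since $\sum_kw_k\le1$, there is a $k$ with $w_k<\gamma_{j_k}$. Call a history at time $k$ *clean* if $Z_l=\omega_l$ for all $l<k$. Clean histories have total $P_\nu$-probability at least $1/2$, while $P_\nu\{Z_k\ne\omega_k\}=w_k/2$. So some clean history $H$ of positive probability satisfies
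$$
P_\nu\{Z_k\ne\omega_k\mid H\}\le w_k<\gamma_{j_k}.
$$

Let $c$ begin with the digits $\omega_1,\dots,\omega_{k-1},Z_k$ recorded in $H$. On $H$, the ball $B(c,r_{j_k})$ has posterior mass above $1-\gamma_{j_k}$. Let $\theta$ have the same first $k-1$ digits as $c$, the opposite $k$th digit, and $i=k$. Then $P_\theta(H)=1/2$ and $\mathsf d(c,\theta)=2^mr_{j_k}>Kr_{j_k}$. $\square$
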